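\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Off}{\mathrm{Off}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{The Intrinsic Offline Reinforcement Learning Bound\\ with Pooled Data and No Burn-in}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider offline reinforcement learning in finite-horizon tabular Markov decision processes (MDPs), from $n$ episodes of a behavior policy $\mu$. The \emph{intrinsic bound} of Yin and Wang controls the suboptimality through the per-step occupancies $d_h^\mu$. It has a burn-in condition and a remainder $\wt O(H^3/n\bar d_m)$, where $\bar d_m$ is the smallest positive occupancy. For time-homogeneous MDPs we give a pessimistic algorithm whose suboptimality, under the same hypotheses, is
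\[
\wt O\Bigg(\sum_{h=1}^H\sum_{s,a}d_h^{\pi^\star}(s,a)\Bigg[\sqrt{\frac{\Var_{P_{s,a}}(r+V^\star_{h+1})}{n\sum_{t=1}^H d_t^\mu(s,a)}}+\frac{H}{n\sum_{t=1}^H d_t^\mu(s,a)}\Bigg]\Bigg).
\]
Only logarithms are hidden, and both terms use the data of all $H$ steps. The general form of the bound holds for every $n$, every $\mu$ and every comparator policy, and it contains time-inhomogeneous MDPs as a special case. Under uniform coverage $d_m$ it gains $\sqrt H$ in the leading term and $H^2$ in the remainder, and we show that both terms are necessary. This gives the time-invariant guarantee that Yin and Wang left open. It also removes the factor $S$ from the horizon-free bound of Ren et al., so that the minimax rate holds at all sample sizes. The proof builds a lower confidence estimator under which the whole value iteration is uniformly stable, with no polynomial dependence on the horizon.
\end{abstract}

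\section{Introduction}

Offline reinforcement learning (RL) asks for a good policy in an unknown MDP, given only $n$ episodes logged by a behavior policy $\mu$. Most guarantees summarize the data by one coverage coefficient. Yin and Wang \cite{YW} gave a finer answer. Suppose that rewards lie in $[0,1]$, that $\mu$ covers an optimal policy $\pi^\star$, and that $n\gtrsim\iota_0/\bar d_m$. Here $\iota_0\asymp\log(HSA/\delta)$, and $\bar d_m$ is the smallest positive value of $d_h^\mu(s,a)$. Their Theorem~4.1 states that pessimistic value iteration achieves, with probability $1-\delta$,
\begin{equation}\label{eq:YW}
v^\star-v^{\wh\pi}\lesssim\sum_{h=1}^H\sum_{s,a}d_h^{\pi^\star}(s,a)\sqrt{\frac{\Var_{P_{h,s,a}}(r+V^\star_{h+1})\,\iota_0}{n\,d_h^\mu(s,a)}}+\wt O\Big(\frac{H^3}{n\bar d_m}\Big).
\end{equation}

This bound has two limitations. First, the burn-in and the remainder depend on the rarest triple $(h,s,a)$ in the data, even if $\pi^\star$ never visits it. Second, the estimate at step $h$ uses only the transitions recorded at step $h$. When the environment does not change with time, this can waste all but a fraction $1/H$ of the relevant data. Yin and Wang suggested that pooling the steps should give the optimal rate in that case, and left the proof open \cite[Remark~4.5]{YW}.

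The obstacle is that a pooled estimate of $P_{s,a}$ is applied to $H$ value functions that were computed from the same samples. The existing offline analyses pay for this dependence with extra powers of $S$ or $H$, in the remainder or in the burn-in. We show that logarithmic factors suffice, at each state-action pair and without any coverage assumption.

\subsection{Our contribution}

\begin{itemize}
\item \textbf{A pooled intrinsic bound} (Theorem~\ref{thm:main}, our main result). In a time-homogeneous MDP, the count $nd_h^\mu(s,a)$ in \eqref{eq:YW} can be replaced by $n\sum_t d_t^\mu(s,a)$. The remainder becomes the second-order term of Bernstein's inequality, with the same pooled count, summed along the comparator.
\item \textbf{Optimal rates at all sample sizes.} With returns in $[0,1]$ and uniform coverage $d_m$, the suboptimality is $\wt O(1/\sqrt{nd_m})$ for every $n$ (Proposition~\ref{prop:unif}). Theorem~\ref{thm:lower} shows that neither term of the pooled bound can be improved in general, at any level of variance.
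\item \textbf{A sharper bound in the original setting} (Theorem~\ref{thm:warm}). For time-inhomogeneous MDPs we keep the leading term of \eqref{eq:YW}, including its logarithm. We remove the burn-in and replace the remainder by a local quantity that is at most $H^2\iota_0/n\bar d_m$. This part refines known techniques and serves as a warm-up.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Reference & Suboptimality & Optimal rate is reached for\\
\midrule
Yin and Wang \cite{YW} & $\sqrt{H^3/nd_m}+H^3/nd_m$ & (not reached)\\
Yin, Bai and Wang \cite{YBW} & $\sqrt{H^2/nd_m}$ & $n\gtrsim H^2/d_m$\\
Ren et al.\ \cite{Ren} & $\sqrt{H^2/nd_m}+HS/nd_m$ & $n\gtrsim S^2/d_m$\\
Theorem~\ref{thm:main} & $\sqrt{H^2/nd_m}$ & all $n$\\
\bottomrule
\end{tabular}
\caption{Worst-case guarantees, up to logarithms, for time-homogeneous MDPs with rewards in $[0,1]$ and $d_h^\mu\ge d_m$.}
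\end{table}

\subsection{Related work}

\textbf{Pessimism.} Guarantees under single-policy coverage were developed in \cite{JYW,Rash,Xie}. For time-inhomogeneous MDPs, Li et al.\ \cite{Li} obtained the minimax rate $\wt O(\sqrt{H^3SC^\star/n})$ without burn-in, where $C^\star$ is the single-policy concentrability coefficient. We adapt their two-fold subsampling and their self-bounding argument. The monotone penalty in our warm-up is the bonus of Zhang, Ji and Du \cite{MVP}. Certifying a policy by a subsolution of the Bellman equation is standard; see \cite{Sid}. Gap-dependent bounds \cite{WCD} refine the worst case in a different direction.

\textbf{Time-homogeneous MDPs.} In discounted problems, the influence of one state on the rest of the MDP is a single number. A leave-one-out argument then removes the dependence between the model and the value function \cite{AKY,Li}. With a finite horizon the influence is a sequence of $H$ numbers, and that argument loses a factor $\min\{H,S\}$ in sample complexity \cite{CY}. Variance reduction \cite{YBW} and the singleton-absorbing construction \cite{YW2} reach the optimal leading term after a polynomial burn-in. The closest result to ours is that of Ren et al.\ \cite{Ren}, who prove $\wt O(1/\sqrt{nd_m}+S/nd_m)$ for returns in $[0,1]$. They ask whether the factor $S$ can be removed. We remove it with a different algorithm; their plug-in policy is not analyzed here.

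\textbf{Tools.} The monotonicity of values in the remaining time is well known and is used, for example, in \cite{YW2,ZZFD}. Horizon-free sensitivity to multiplicative changes of the transitions appears in Li, Wang and Yang \cite{LWY}. Horizon-free bounds on the total deviation of value functions appear in the online analysis of Zhou et al.\ \cite{ZZFD}. Our Lemma~\ref{lem:pert} is a statement of this kind for a nonlinear Bellman operator. We turn it into a confidence bound with the generalization theorem of Feldman and Vondr\'ak \cite{FV} for uniformly stable algorithms. To our knowledge, the estimator of Section~\ref{sec:main} and this use of stability are new.

\section{Preliminaries}

\textbf{Episodic MDPs.} There are $S$ states, $A$ actions, a horizon $H$ and an initial state distribution. We write $z=(s,a)$. Playing $z$ at step $h$ produces an \emph{outcome} $(r,s')$ with law $P_{h,z}$, where the reward $r$ is bounded and nonnegative. The MDP is \emph{time-homogeneous} if $P_{h,z}=P_z$ for all $h$. For a function $V$ of the state, $r+V$ denotes the function $(r,s')\mapsto r+V(s')$. We write $Pf$ for the mean of $f$ under $P$.

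For a Markov policy $\pi$, we write $V_h^\pi$ and $Q_h^\pi$ for its value functions, $v^\pi=\E V_1^\pi(s_1)$ for its value, and $d_h^\pi(z)=\PP_\pi(z_h=z)$ for its occupancy. Put
\[
D^\pi(z)=\sum_{h=1}^H d_h^\pi(z),\qquad \sigma_h^\pi(z)^2=\Var_{P_{h,z}}(r+V^\pi_{h+1}).
\]
An optimal policy $\pi^\star$ has $V_h^{\pi^\star}=V_h^\star$ wherever it goes, so $(\sigma_h^{\pi^\star})^2$ is the variance in \eqref{eq:YW}.

\textbf{Offline data.} We observe $n$ independent episodes of an unknown policy $\mu$. Fix $\delta\in(0,1)$ and set
\[
\iota_0=\log(8HSA/\delta),\qquad \ell=\log(e\bar N),\qquad \iota=\iota_0+\ell .
\]
Here $\bar N$ bounds the number of samples of any pair, and $\bar N=nH$ for episodic data. The letters $c,C$ denote absolute constants.

\subsection{Assumptions}

Our theorems compare the output with an arbitrary fixed Markov policy $\pi$. They assume no coverage, only a known scale.

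\begin{assumption}\label{as:B}
The learner knows $B>0$ such that, under $\pi$, $r_h+V^\pi_{h+1}(s_{h+1})\le B$ almost surely for all $h$.
\end{assumption}

This holds with $B=H$ if rewards lie in $[0,1]$. It also holds if $\sum_h r_h\le B$ almost surely. \emph{Algorithms and upper-bound proofs are written after dividing the rewards by $B$}, so that $B=1$.

Given sets $\cG_h$ of pairs, let $\tau$ be the first step with $z_\tau\notin\cG_\tau$, and let $\tau=\infty$ if there is none. The \emph{off-support reward} of $\pi$ is
\begin{equation}\label{eq:off}
\Off^\pi(\cG)=\E_\pi\sum_{\tau\le h\le H}r_h\ \le\ B\,\PP_\pi(\tau\le H)\ \le\ B\sum_{h=1}^H\sum_{z\notin\cG_h}d_h^\pi(z).
\end{equation}

\section{A warm-up: the per-step bound without burn-in}\label{sec:warm}

Both of our algorithms follow one template. They group the transitions into \emph{cells} that share an outcome law. In this section a cell is a triple $(h,s,a)$. In Section~\ref{sec:main} it is a pair $(s,a)$.

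\textbf{Algorithm 1 (pessimistic value iteration with estimators $\cL$).}
\begin{enumerate}
\item Take $n'=\lfloor n/2\rfloor$ auxiliary episodes and $n'$ main episodes. Let $L=\lceil16\iota_0\rceil$.
\item For each cell, count its visits in each auxiliary episode. Delete the $L$ largest counts and let $\Sigma$ be the sum of the rest. Keep the first $N=\lceil\Sigma/4\rceil$ outcomes of the cell in the main episodes. If there are fewer, set $N=0$.
\item From the kept outcomes build an estimator $\cL_{h,z}(f)\in[0,1]$ of $P_{h,z}f$, with $\cL_{h,z}=0$ if $N=0$.
\item Set $\wh V_{H+1}=0$. For $h=H,\dots,1$ set
\[
\wh Q_h(z)=\cL_{h,z}(r+\wh V_{h+1}),\qquad \wh V_h(s)=\max_a\wh Q_h(s,a).
\]
Output a policy $\wh\pi$ that is greedy for $\wh Q$.
\end{enumerate}

For per-step cells, let $g=\min\{f,1\}$, and let $\wh Pg$ and $\wh\sigma^2$ be its empirical mean and variance. With $c_3$ a large constant, we use
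\begin{equation}\label{eq:bern}
\cL_{h,z}(f)=\big[\wh Pg-\max\{\wh\sigma\sqrt\alpha,\ \alpha\}\big]_+,\qquad \alpha=c_3\iota_0/N .
\end{equation}

\begin{theorem}\label{thm:warm}
Consider any MDP, any $\mu$, any $n\ge1$ and any $\pi$ satisfying Assumption~\ref{as:B}. With probability at least $1-\delta/2$, Algorithm~1 with \eqref{eq:bern} satisfies
\[
v^\pi-v^{\wh\pi}\le C\sum_{h=1}^H\sum_{z:\,d_h^\mu(z)>0}d_h^\pi(z)\sqrt{\frac{\sigma_h^\pi(z)^2\,\iota_0}{n\,d_h^\mu(z)}}
+CB\sum_{h=1}^H\sum_z d_h^\pi(z)\min\Big\{1,\frac{\iota_0}{n\,d_h^\mu(z)}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:warm}. If $\mu$ covers $\pi=\pi^\star$ and $B=H$, the last term is at most $CH^2\iota_0/n\bar d_m$. So the theorem implies \eqref{eq:YW}. Its proof uses the independence of $\wh V_{h+1}$ from the samples at step $h$, which pooling destroys.

\section{The pooled intrinsic bound}\label{sec:main}

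Now let the MDP be time-homogeneous, and let the cells be the pairs $z$. We estimate $P_zf=\int_0^\infty P_z(f>v)\,dv$ by estimating each probability $P_z(f>v)$. Probabilities of different magnitudes are estimated from different parts of the sample. Fix a pair with $N\ge1$ kept outcomes.

\textbf{Folds and blocks.} Let $J$ be the largest integer with $(2J+1)2^J\le N$, and let $m=2^J$. Form disjoint folds $j=-J,\dots,J$ of $m$ consecutive outcomes each. Cut fold $j$ into $k_j=m/b_j$ blocks of size $b_j=2^{|j|}$.

Let $E$ be a set of outcomes. For $j\le0$, a block \emph{votes for} $E$ if at least one of its outcomes is in $E$. For $j>0$, it votes for $E$ if all of them are. Let $\wh\rho_j(E)$ be the fraction of blocks of fold $j$ that vote for $E$. Its mean is $\rho_j(P_z(E))$, where
\[
\rho_j(t)=1-(1-t)^{b_j}\quad(j\le0),\qquad \rho_j(t)=t^{b_j}\quad(j>0).
\]

\textbf{Weights.} Define knots $t_j=2^{j-1}$ for integers $j\le0$ and $t_j=1-2^{-j-1}$ for $j\ge0$. Let $\Lambda_j$ be the piecewise linear hat function that equals $1$ at $t_j$ and vanishes outside $(t_{j-1},t_{j+1})$. Put $w_j=\chi\circ\Lambda_j$, where
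\[
\chi(0)=0,\qquad\chi(1)=1,\qquad \chi(x)=\frac{1}{1+e^{-\ell(2x-1)}}\quad(0<x<1).
\]
Fold $j$ is responsible for probabilities near $t_j$, with weight $w_j$.

\textbf{The estimator.} Let $c_0\ge1$ be the constant of Lemma~\ref{lem:FV}, and let $c_2\ge2$ be a large constant. Set
\[
\epsilon_j=2c_0\sqrt{\iota/k_j},\qquad \beta_z=\min\{1,\ c_2\ell^4\iota/N\},\qquad \varphi_j(y)=\int_0^1w_j(t)\,\mathbf 1\{\rho_j(t)\le y\}\,dt .
\]
At every step $h$ we use the same estimator $\cL_z$, defined by
\begin{equation}\label{eq:pool}
\begin{gathered}
\nu_z(E)=\sum_{|j|\le J}\varphi_j\big(\wh\rho_j(E)-\epsilon_j\big),\qquad
\cI_z(f)=\int_0^1\nu_z(f>v)\,dv,\\
\cL_z(f)=\big[(1-\beta_z)(1+\cI_z(f))-1\big]_+ .
\end{gathered}
\end{equation}
The integral $\cI_z(f)$ is a fixed weighted sum of the sorted block maxima and minima of $f$, clipped to $[0,1]$. Once the weights are tabulated, it costs $O(N\log N)$ operations.

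\textbf{Well-covered pairs.} One episode may visit a pair many times, so a large expected count does not by itself ensure that the pair is observed. Let $T_z$ be the number of visits to $z$ in an episode. For $D^\mu(z)>0$, put $\kappa(z)=\E_\mu T_z^2/\E_\mu T_z\in[1,H]$. With $c_1=408$, define
\begin{equation}\label{eq:G}
\cG=\{z:\ D^\mu(z)>0,\ \ nD^\mu(z)\ge c_1\kappa(z)\iota_0\}.
\end{equation}
The algorithm does not need to know $\cG$.

\begin{theorem}[Pooled intrinsic bound]\label{thm:main}
Consider any time-homogeneous MDP, any $\mu$, any $n\ge1$ and any $\pi$ satisfying Assumption~\ref{as:B}. With probability at least $1-\delta/2$, Algorithm~1 with \eqref{eq:pool} satisfies
\begin{equation}\label{eq:main}
v^\pi-v^{\wh\pi}\le C\sum_{h=1}^H\sum_{z\in\cG}d_h^\pi(z)\Bigg[\ell\sqrt{\frac{\sigma_h^\pi(z)^2\,\iota}{nD^\mu(z)}}+\frac{B\,\ell^4\iota}{nD^\mu(z)}\Bigg]+2\,\Off^\pi(\cG).
\end{equation}
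The last term is zero if $n\ge c_1\iota_0/\bar d_m$ and $D^\mu(z)>0$ whenever $D^\pi(z)>0$.
\end{theorem}

So the last term vanishes under the hypotheses of \eqref{eq:YW}. In fact $\mu$ need only visit the pairs used by $\pi$ at \emph{some} step, not at the same step. The theorem follows from a version for a fixed design, which also covers a generative model. Both are proved in Appendix~\ref{app:main}.

\begin{theorem}[Fixed design]\label{thm:fixed}
In a time-homogeneous MDP, suppose that each pair $z$ has a deterministic number $N(z)\le\bar N$ of samples from $P_z$, all independent. Fix $\pi$ satisfying Assumption~\ref{as:B} and any set $\cG\subseteq\{z:N(z)\ge1\}$. Run Steps~3 and~4 of Algorithm~1 with \eqref{eq:pool}. With probability at least $1-\delta/4$, inequality \eqref{eq:main} holds with $N(z)$ in place of $nD^\mu(z)$.
\end{theorem}

\begin{remark}
A time-inhomogeneous MDP is time-homogeneous on the states $(h,s)$, and there $D^\mu$ equals $d_h^\mu$ and $\kappa=1$. So Theorem~\ref{thm:main} contains Theorem~\ref{thm:warm} up to logarithms. Dynamics with period $k$ are covered by the states $(h\bmod k,s)$.

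In the homogeneous case the extra logarithms never have to be paid when pooling does not help. Run both algorithms and act greedily for the maximum of the two $\wh Q$ functions. With probability $1-\delta$ this policy satisfies both bounds, because condition \eqref{eq:P} below is preserved under maxima.
\end{remark}

Both terms in the bracket of \eqref{eq:main} are necessary. The next result is a two-point argument of the kind used in \cite{Ren}, with the variance as a free parameter. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $H\ge2$, $0<q\le1/3$, $n\ge1/q$ and $0\le\sigma\le\sqrt H/2$. There are two time-homogeneous MDPs with rewards in $[0,1]$, and a policy $\mu$, with the following properties. In both MDPs, $D^\mu(z)\ge Hq/4$ for all $z$, and $\sigma_h^{\pi^\star}\le\sigma$ on the pairs used by $\pi^\star$. Every algorithm that outputs a Markov policy satisfies, on one of them,
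\[
\E\big[v^\star-v^{\wh\pi}\big]\ge c\Big(\sigma\sqrt{\frac{H}{nq}}+\frac{H}{nq}\Big).
\]
\end{theorem}

For $nq\ge4c_1\iota_0$, the right side of \eqref{eq:main} with $B=H$ is at most this quantity times logarithms.

We now derive some consequences. They use the total variance inequality (Lemma~\ref{lem:tv})
\begin{equation}\label{eq:tv}
\sum_{h,z}d_h^\pi(z)\,\sigma_h^\pi(z)^2\le2Bv^\pi\le2B^2 .
\end{equation}

\subsection{Uniform coverage and the horizon-free case}

\begin{proposition}\label{prop:unif}
In the setting of Theorem~\ref{thm:main} with $\pi=\pi^\star$, suppose that $D^\mu(z)\ge Hd_m$ whenever $D^{\pi^\star}(z)>0$. Then for every $n\ge1$, with probability at least $1-\delta$,
\[
v^\star-v^{\wh\pi}\le\wt O\big(B/\sqrt{nd_m}\big).
\]
With a generative model, $\wt O(SAHB^2/\varepsilon^2)$ transitions give an $\varepsilon$-optimal policy, for every $\varepsilon\in(0,B]$.
\end{proposition}

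\begin{proof}
If $nd_m<c_1\iota_0$, use $v^\star\le B$. Otherwise $\kappa\le H$ shows that $\pi^\star$ stays in $\cG$. By Cauchy--Schwarz and \eqref{eq:tv}, $\sum_{h,z}d_h^{\pi^\star}\sigma_h^{\pi^\star}\le B\sqrt{2H}$. So \eqref{eq:main} is $\wt O(B/\sqrt{nd_m}+B/nd_m)$. In the same way, Theorem~\ref{thm:fixed} with $N$ samples per pair gives $\wt O(B\sqrt{H/N}+BH/N)$.
\end{proof}

For $B=H$ this is the episode complexity $\wt O(H^2/d_m\varepsilon^2)$ anticipated in \cite[Remark~4.5]{YW}, for all $\varepsilon\le H$. For $B=1$ it is the bound of \cite{Ren} without the term $S/nd_m$. Theorem~\ref{thm:lower} with $\sigma=\sqrt H/2$ shows that the rate is optimal.

\subsection{Single-policy concentrability}

Let $R=\sum_zD^{\pi^\star}(z)/D^\mu(z)$ and $\kappa_{\max}=\max_z\kappa(z)\le H$, both taken over the pairs used by $\pi^\star$. Cauchy--Schwarz, \eqref{eq:tv} and \eqref{eq:off} turn \eqref{eq:main} into
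\[
v^\star-v^{\wh\pi}\le\wt O\big(B\sqrt{R/n}+B\kappa_{\max}R/n\big).
\]
If $\pi^\star$ is deterministic and $d_h^{\pi^\star}\le C^\star d_h^\mu$, then $R\le S\min\{A,H\}C^\star$. If $\pi^\star$ is also stationary, then $R\le SC^\star$. For $B=H$, the leading term therefore improves on the rate $\sqrt{H^3SC^\star/n}$ of \cite{Li} by a factor $\sqrt{H/\min\{A,H\}}$, and by $\sqrt H$ in the stationary case. Moreover, $R$ can be finite when $C^\star$ is infinite.

\subsection{Problem-dependent rates}

Let $\mathbb Q_h^\star=\max_z\Var_{P_z}(r+V_{h+1}^\star)$. Under the coverage condition of Proposition~\ref{prop:unif}, the same argument gives
\[
v^\star-v^{\wh\pi}\le\wt O\Bigg(\min\Bigg\{\sum_{h=1}^H\sqrt{\frac{\mathbb Q_h^\star}{nHd_m}},\ \sqrt{\frac{Bv^\star}{nd_m}}\Bigg\}+\frac{B}{nd_m}\Bigg).
\]
Take rewards in $[0,1]$ and $d_h^\mu\ge d_m$. If $\pi^\star$ meets no variance, \eqref{eq:main} gives the rate $H/nd_m$, against $H^3/nd_m$ in \eqref{eq:YW}. In fast-mixing problems, where $\mathbb Q_h^\star=O(1)$, the leading term is $\sqrt{H/nd_m}$, against $\sqrt{H^2/nd_m}$.

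\section{Assumption-free offline RL with pooled data}

When $\mu$ misses part of the comparator, the off-support reward need not vanish as $n$ grows, so its coefficient matters. That coefficient can be made $1$ with the absorbing construction of \cite[Section~5]{YW}. Let $M^\dagger$ be the MDP in which every pair outside $\cG$ pays $0$ and moves to a zero-reward absorbing state $s^\dagger$. A dagger marks quantities computed in $M^\dagger$.

\begin{theorem}\label{thm:af}
In the setting of Theorem~\ref{thm:main}, and on the same event,
\[
v^\pi-v^{\wh\pi}\le\Off^\pi(\cG)+C\sum_{h=1}^H\sum_{z\in\cG}d_h^{\dagger\pi}(z)\Bigg[\ell\sqrt{\frac{\sigma_h^{\dagger\pi}(z)^2\,\iota}{nD^\mu(z)}}+\frac{B\,\ell^4\iota}{nD^\mu(z)}\Bigg].
\]
\end{theorem}

For rewards in $[0,1]$ we have $\Off^\pi(\cG)\le\sum_{h=2}^{H+1}d_h^{\dagger\pi}(s^\dagger)$. If $n\ge c_1\iota_0/\bar d_m$, then $\cG$ contains every pair that $\mu$ can visit at any step. The constant gap is then at most the one in \cite[Theorem~5.1]{YW}.

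\section{Sketch of the analysis}

The estimators are monotone in $f$. To show that $\wh V$ is large, it is therefore enough to compare it with a deterministic sequence of functions, for which ordinary concentration applies. The difficulty is to prove pessimism,
\begin{equation}\label{eq:P}
\wh Q_h(z)\le P_{h,z}(r+\wh V_{h+1})\qquad\text{for all }h,z,
\end{equation}
because $\wh V_{h+1}$ depends on the samples of $z$. We do this in three steps.

\textbf{Odds control values.} Suppose that, at one pair, the estimated odds of every set of outcomes change by a factor $1\pm O(\lambda)$. Then all values change by $O(\lambda)$, however often the pair is revisited (Lemma~\ref{lem:pert}). The reason is that the value of the pair can only fall from one visit to the next, so its downward fluctuations have a bounded sum.

\textbf{Each fold has its own stability.} One sample can change the empirical odds of a rare event by a constant factor, so empirical frequencies are not stable in this sense. In \eqref{eq:pool}, fold $j$ acts only on probabilities at distance about $1/b_j$ from $\{0,1\}$. Replacing one of its blocks changes all odds by a factor $1\pm O(\ell b_j/m)$, up to a harmless additive error (Lemma~\ref{lem:stab}). The logistic shape of the weights makes this true even when the folds disagree with each other.

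\textbf{Unstable folds have small weight.} By the theorem of Feldman and Vondr\'ak, fold $j$ overfits by at most $\wt O(b_j/m)$ beyond its sampling error. It enters the estimator with weight $O(1/b_j)$. So each fold adds a bias of $\wt O(1/m)$, which $\beta_z$ absorbs (Lemma~\ref{lem:pess}).

\section{Discussion and conclusion}

The intrinsic bound holds with pooled counts in both of its terms. Reusing the same samples at all $H$ steps costs only logarithmic factors.

Some questions remain. We have not optimized the powers of $\ell$. Theorem~\ref{thm:lower} shows tightness on a family of instances, and we do not claim optimality on every instance; action gaps, for example, allow faster rates \cite{WCD}. We do not know whether the factor $\kappa_{\max}$ is needed under single-policy concentrability. Finally, our stability argument needs the rewards, as well as the transitions, to be time-homogeneous. It does not cover shared transitions with time-varying rewards, and it does not apply to the plug-in policy.

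\appendix
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

In Appendices~\ref{app:det}--\ref{app:main} we take $B=1$. The cited concentration inequalities are stated in Appendix~\ref{app:tools}.

\section{Deterministic lemmas}\label{app:det}

Fix a policy $\pi$ satisfying Assumption~\ref{as:B}, sets $\cG_h$, and numbers $\alpha_h(z),\eta_h(z)\ge0$. Put $W_{H+1}=0$. For $h=H,\dots,1$ define $g_h=\min\{1,r+W_{h+1}\}$ and
\begin{equation}\label{eq:W}
\begin{gathered}
U_h(z)=\mathbf 1\{z\in\cG_h\}\Big[P_{h,z}g_h-\sqrt{\alpha_h(z)\Var_{P_{h,z}}(g_h)}-\eta_h(z)\Big]_+,\\
W_h(s)=\sum_a\pi_h(a|s)\,U_h(s,a).
\end{gathered}
\end{equation}
These functions do not depend on the samples.

\begin{lemma}\label{lem:sand}
Suppose that the estimators are monotone, that \eqref{eq:P} holds, and that $\cL_{h,z}(g_h)\ge U_h(z)$ for all $h,z$. Then $v^{\wh\pi}\ge\E W_1(s_1)$.
\end{lemma}

\begin{proof}
We use backward induction twice. If $\wh V_{h+1}\le V^{\wh\pi}_{h+1}$, then \eqref{eq:P} gives $\wh Q_h\le Q_h^{\wh\pi}$, and so $\wh V_h\le V_h^{\wh\pi}$. If $\wh V_{h+1}\ge W_{h+1}$, then $\wh Q_h(z)\ge\cL_{h,z}(g_h)\ge U_h(z)$, and so $\wh V_h\ge W_h$.
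\end{proof}

\begin{lemma}[Self-bounding]\label{lem:self}
\[
v^\pi-\E W_1(s_1)\le2\,\Off^\pi(\cG)+2\sum_{h=1}^H\sum_{z\in\cG_h}d_h^\pi(z)\Big(\sigma_h^\pi(z)\sqrt{\alpha_h(z)}+\alpha_h(z)+\eta_h(z)\Big).
\]
\end{lemma}

\begin{proof}
Let $V_h^\dagger(s)$ be the expected reward that $\pi$ collects from $(h,s)$ before it first plays a pair outside $\cG$. Backward induction gives $0\le W_h\le V_h^\dagger\le V_h^\pi$. So $g_h=r+W_{h+1}$ almost surely under $\pi$. Define the nonnegative functions
\[
\xi_h(z)=P_{h,z}(r+W_{h+1})-U_h(z),\qquad \Delta_h=V_h^\pi-W_h,\qquad R_h=Q_h^\pi-U_h ,
\]
with $R_{H+1}=0$. Then $R_h(z)=\xi_h(z)+P_{h,z}\Delta_{h+1}$, and $\Delta_h$ is the $\pi_h$-average of $R_h$. Hence
\[
\err:=v^\pi-\E W_1(s_1)=\sum_h\E_\pi\xi_h(z_h).
\]

\textbf{Step 1: the total variance of $\Delta$.} Under $\pi$ we have $R_h\le1$, so
\[
\Var_{P_{h,z}}(\Delta_{h+1})=P_{h,z}\Delta_{h+1}^2-(R_h-\xi_h)^2\le P_{h,z}\Delta_{h+1}^2-R_h^2+2\xi_h .
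\]
Jensen's inequality gives $\E_\pi\Delta_{h+1}^2\le\E_\pi R_{h+1}^2$. The squares then telescope, and $\sum_h\E_\pi\Var_{P_{h,z_h}}(\Delta_{h+1})\le2\,\err$.

\textbf{Step 2: pairs outside $\cG$.} For these, $\xi_h(z)\le P_{h,z}(r+V^\dagger_{h+1})$. The visits to such pairs cut the steps $\tau,\dots,H$ into disjoint segments, each beginning with one such visit. By the Markov property, $P_{h,z}(r+V^\dagger_{h+1})$ is the expected reward of the segment that begins at $(h,z)$. Therefore $\sum_h\E_\pi[\xi_h\mathbf 1\{z_h\notin\cG_h\}]\le\Off^\pi(\cG)$.

\textbf{Step 3: pairs in $\cG$.} The standard deviation is a seminorm, so under $\pi$
\[
\xi_h\le\sqrt{\alpha_h}\Big(\sigma_h^\pi+\sqrt{\Var(\Delta_{h+1})}\Big)+\eta_h\le\sigma_h^\pi\sqrt{\alpha_h}+\alpha_h+\eta_h+\tfrac14\Var(\Delta_{h+1}).
\]
By Step 1, the last terms contribute at most $\err/2$ in total. Add Step 2 and rearrange.
\end{proof}

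\begin{lemma}\label{lem:tv}
Inequality \eqref{eq:tv} holds.
\end{lemma}

\begin{proof}
Under $\pi$ we have $(r_h+V^\pi_{h+1})^2\le(V_{h+1}^\pi)^2+2r_h$. With Jensen's inequality this gives
$\E_\pi(\sigma_h^\pi)^2\le\E_\pi(Q_{h+1}^\pi)^2-\E_\pi(Q_h^\pi)^2+2\E_\pi r_h$. Sum over $h$ and use $v^\pi\le1$.
\end{proof}

\section{From episodes to a fixed design}\label{app:sub}

For a cell, let $T$ be its number of visits in one episode. Put $D=\E_\mu T$ and, if $D>0$, $\kappa=\E_\mu T^2/D$.

\begin{lemma}\label{lem:count}
With probability at least $1-\delta/4$, the following hold for every cell, with $N=\lceil\Sigma/4\rceil$.
\begin{enumerate}
\item[(a)] The main episodes visit the cell at least $N$ times.
\item[(b)] If $D>0$ and $nD\ge c_1\kappa\iota_0$, then $N\ge nD/48$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_i$ and $T_i'$ be the counts in the $i$th auxiliary and the $i$th main episode.

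(a) We may assume $n'>L$, since otherwise $\Sigma=0$. Condition on the unordered pairs $\{T_i,T_i'\}$. Let $y_i=\max\{T_i,T_i'\}$, let $\theta$ be the $L$th largest $y_i$, and let $Y=\sum_i\min\{y_i,\theta\}$. Then $Y\ge\Sigma$ and $Y\ge L\theta$. If $\theta=0$, then $N=0$. Otherwise, by symmetry, $\sum_iT_i'$ stochastically dominates $\sum_i\zeta_i\min\{y_i,\theta\}$ for independent fair bits $\zeta_i$. By Lemma~\ref{lem:std}(a), $\sum_iT_i'\ge Y/4\ge\Sigma/4$ except with probability $e^{-Y/16\theta}\le e^{-\iota_0}$. As $\sum_iT_i'$ is an integer, it is then at least $N$.

(b) Since $L\le17\iota_0$, we have $nD\ge24L\kappa$. Since $\kappa\ge D$, this forces $n\ge2$. So $n'\ge n/3$ and $n'D\ge8L\kappa$. The inequality $\min\{T,\kappa\}\ge T-T^2/4\kappa$ gives $\E\min\{T,\kappa\}\ge3D/4$. By Lemma~\ref{lem:std}(a), except with probability $e^{-3n'D/32\kappa}\le e^{-\iota_0}$,
\[
\Sigma\ge\sum_i\min\{T_i,\kappa\}-L\kappa\ge\tfrac38n'D-\tfrac18n'D\ge nD/12 .
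\]
A union bound over at most $HSA$ cells finishes the proof.
\end{proof}

\textbf{The reduction.} Give each cell an infinite i.i.d.\ list of outcomes, independent across cells and of the auxiliary episodes. Generate the main episodes by reading the next unused entry at each visit to a cell. This does not change their law. Consider the ideal algorithm that uses the first $N$ entries of each list. Given the auxiliary episodes, the numbers $N\le nH$ are deterministic, so the ideal algorithm has a fixed design with independent samples. On event (a) it coincides with Algorithm~1.

\section{Proof of Theorem~\ref{thm:warm}}\label{app:warm}

\textbf{Monotonicity.} Regard the bracket in \eqref{eq:bern} as a continuous function of the sample values $x_1,\dots,x_N\in[0,1]$ of $g$. Where $\wh\sigma^2>\alpha$, its $i$th partial derivative is $N^{-1}\big(1-\sqrt\alpha\,(x_i-\wh Pg)/\wh\sigma\big)\ge0$. Elsewhere it equals $\wh Pg-\alpha$. So $\cL_{h,z}$ is monotone.

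\textbf{Concentration.} Work with the ideal algorithm, conditionally on the auxiliary episodes. Let $g$ take values in $[0,1]$ and be independent of the samples of a cell with $N\ge2$. Let $\sigma^2$ be its variance under the law $P$ of the cell. By Lemma~\ref{lem:std}(b), with probability at least $1-e^{-\iota_0}$,
\[
|\wh Pg-Pg|\le C\big(\sigma\sqrt{\iota_0/N}+\iota_0/N\big),\qquad|\wh\sigma-\sigma|\le C\sqrt{\iota_0/N}.
\]
For $c_3$ large these imply $|\wh Pg-Pg|\le\max\{\wh\sigma\sqrt\alpha,\alpha\}$, and hence
\begin{equation}\label{eq:two}
Pg-C\sigma\sqrt{\iota_0/N}-C\iota_0/N\le\cL_{h,z}(g)\le Pg .
\end{equation}
For $N=1$ we have $\cL_{h,z}=0$, and \eqref{eq:two} is trivial.

\textbf{Conclusion.} The function $\wh V_{h+1}$ depends only on the lists of later steps. So the right side of \eqref{eq:two}, applied to $\min\{1,r+\wh V_{h+1}\}$, gives \eqref{eq:P}.

Here $\kappa=1$. Let $\cG_h=\{z:nd_h^\mu(z)\ge c_1\iota_0\}$, and take $\alpha_h(z)=\eta_h(z)=C\iota_0/nd_h^\mu(z)$ on $\cG_h$ in \eqref{eq:W}. The left side of \eqref{eq:two}, applied to $g_h$, and Lemma~\ref{lem:count}(b) give $\cL_{h,z}(g_h)\ge U_h(z)$. The total failure probability is at most $\delta/4+2HSAe^{-\iota_0}=\delta/2$. Apply Lemmas~\ref{lem:sand} and~\ref{lem:self}. Finally, bound the off-support reward by \eqref{eq:off}, and note that $\min\{1,\iota_0/nd_h^\mu(z)\}\ge1/c_1$ outside $\cG_h$. \qed

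\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:fixed} and~\ref{thm:af}}\label{app:main}

Until the last subsection we work in the fixed design of Theorem~\ref{thm:fixed}.

\subsection{Basic properties of the estimator}

\begin{lemma}\label{lem:basic}
Fix a pair with $N\ge1$ and drop the subscript $z$.
\begin{enumerate}
\item[(a)] $2J+1\le3\ell$ and $m\ge N/10\ell$.
\item[(b)] Each $w_j$ is unimodal, takes values in $[0,1]$, and has $\int w_j\le1/b_j$. Also $\sum_{|j|\le J}w_j\le1$, and for $p\in[0,1]$,
\[
p-1/m\le\sum_{|j|\le J}\varphi_j(\rho_j(p))\le p .
\]
\item[(c)] On $[t_{j-1},t_{j+1}]$, the derivative $\rho_j'$ is monotone and at least $b_j/3$. So $\varphi_j$ is nondecreasing and $(3/b_j)$-Lipschitz.
\item[(d)] If $t,t'\in\mathbb R$ and $|t-t'|\le\omega_j:=1/(8\ell b_j)$, then $w_j(t)\le3w_j(t')+2/N$.
\item[(e)] $\nu$, $\cI$ and $\cL$ are monotone, with values in $[0,1]$. For $x\ge0$ and $0<\lambda<1$,
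\[
\cL(f-x)\ge\cL(f)-x,\qquad \cL\big((1-\lambda)f-\lambda\big)\ge(1-\lambda)\cL(f)-\lambda .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use $2^J\le N\le\bar N$ and $(2J+3)2^{J+1}>N$.

(b) The function $\chi$ is increasing, and $t_{j+1}-t_{j-1}\le1/b_j$. On $[t_j,t_{j+1}]$ only $\Lambda_j$ and $\Lambda_{j+1}$ are nonzero, and they sum to $1$. Since $\chi(x)+\chi(1-x)=1$, we get $\sum_{|j|\le J}w_j\le1$, with equality on $[t_{-J},t_J]=[\frac1{2m},1-\frac1{2m}]$. Finally, $\varphi_j(\rho_j(p))=\int_0^pw_j$.

(c) Write $b=b_j$. For $j<0$ the interval is $[\frac1{4b},\frac1b]$, and on it $\rho_j'(t)=b(1-t)^{b-1}\ge b/e$. The case $j>0$ is symmetric, and $\rho_0'=1$.

(d) Let $\bar w=1/(1+e^{-\ell(2\Lambda_j-1)})$. Then $|w_j-\bar w|\le e^{-\ell}$ on $\mathbb R$. The hat $\Lambda_j$ is $4b_j$-Lipschitz, so $\log\bar w$ is $8\ell b_j$-Lipschitz and $\bar w(t)\le e\,\bar w(t')$. Hence $w_j(t)\le e\,w_j(t')+(e+1)e^{-\ell}$, and $e^{-\ell}\le1/eN$.

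(e) Monotonicity is clear, and the range follows from (b). Changes of variable give $\cI(f-x)\ge\cI(f)-x$ and $\cI((1-\lambda)f)\ge(1-\lambda)\cI(f)$. Together they give $1+\cI((1-\lambda)f-\lambda)\ge(1-\lambda)(1+\cI(f))$. Both claims now follow from $1+\cL=\max\{1,(1-\beta)(1+\cI)\}$.
\end{proof}

\subsection{Horizon-free stability}

\begin{lemma}[Perturbation at one pair]\label{lem:pert}
Fix a pair $z_0$ and $0<\lambda<1$. Replace $\nu=\nu_{z_0}$ by a monotone set function $\wt\nu$, with values in $[0,1]$, such that
\begin{equation}\label{eq:odds}
\wt\nu(E)\ge\nu(E)-\frac\lambda2\Big(\min\{\nu(E),1-\nu(E)\}+\beta_{z_0}\Big)\qquad\text{for all }E .
\end{equation}
Let $\wt Q$ and $\wt V$ be the resulting iterates. Then $\wt V_h\ge\wh V_h-2\lambda$ for all $h$.
\end{lemma}

\begin{proof}
Set $\wh Q_{H+1}=\wt Q_{H+1}=0$. The same monotone, nonnegative operator is applied at each step, starting from $0$. So $\wh Q_h\ge\wh Q_{h+1}$. Put $u_h=\wh Q_h(z_0)\in[0,1]$ and
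\[
\Psi_h(y)=y-\lambda\big(1+\min\{y,u_h\}\big)=\max\big\{y-\lambda(1+u_h),\ (1-\lambda)y-\lambda\big\}.
\]
This function has slopes $1-\lambda$ and $1$, and $\Psi_h(y)\ge y-2\lambda$. Also $\Psi_{h+1}\ge\Psi_h$, because $u_{h+1}\le u_h$. It suffices to prove $\wt Q_h\ge\Psi_h(\wh Q_h)$ by backward induction. This is clear at $H+1$.

Assume it at $h+1$. Write $\Psi=\Psi_h$, $u=u_h$ and $f=r+\wh V_{h+1}$. Since $\Psi$ is increasing and $\Psi\le\Psi_{h+1}$, we have $\wt V_{h+1}\ge\Psi(\wh V_{h+1})$. Since $r\ge0$ and the slope of $\Psi$ is at most $1$,
\[
r+\wt V_{h+1}\ge\Psi(f).
\]

\textbf{Pairs $z\ne z_0$.} Apply Lemma~\ref{lem:basic}(e) to the two branches of $\Psi$. This gives $\wt Q_h(z)\ge\cL_z(\Psi(f))\ge\Psi(\cL_z(f))$.

\textbf{The pair $z_0$.} We must show $1+\wt Q_h(z_0)\ge(1-\lambda)(1+u)$. This is trivial if $u=0$. Otherwise put $x=\cI_{z_0}(f)$ and $\beta=\beta_{z_0}$. Then $1+u=(1-\beta)(1+x)$, so $x-u\ge\beta$. It is enough to prove
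\begin{equation}\label{eq:goal}
\wt\cI(\Psi(f))\ge x-\lambda(1+x).
\end{equation}
Let $G(v)=\nu(f>v)$ and $\Delta=\int_0^u(1-G)$. Then $\int_0^uG=u-\Delta$ and $\int_u^1G=x-u+\Delta$. Hence
\[
\int_0^1\min\{G,1-G\}\,dv+\beta\le\Delta+(x-u+\Delta)+(x-u)=2(x-u+\Delta).
\]
We have $\Psi(0)=-\lambda$ and $\Psi(1)\le1$. Substitute $y=\Psi(v)$, and then use \eqref{eq:odds} and $0\le\Psi'\le1$:
\begin{align*}
\wt\cI(\Psi(f))&\ge\int_{\Psi(0)}^{\Psi(1)}\wt\nu(\Psi(f)>y)\,dy-\lambda=\int_0^1\wt\nu(f>v)\,\Psi'(v)\,dv-\lambda\\
&\ge\int_0^1G\,\Psi'\,dv-\lambda(x-u+\Delta)-\lambda\\
&=x-\lambda(u-\Delta)-\lambda(x-u+\Delta)-\lambda=x-\lambda(1+x).
\end{align*}
This is \eqref{eq:goal}.
\end{proof}

\begin{lemma}[Uniform stability]\label{lem:stab}
For every data set, replacing one block of fold $j$ of one pair changes each $\wh V_h(s)$ by at most $\gamma_j=576\,\ell/k_j$.
\end{lemma}

\begin{proof}
Values lie in $[0,1]$, so we may assume $k_j>576\ell$. We may also assume $\beta<1$ at this pair, since otherwise $\cL=0$. Then $\beta\ge2/N$.

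Fix $E$. Let $y_1\le y_2$ be the two values of $\wh\rho_j(E)-\epsilon_j$, before and after the replacement in some order. Then $y_2-y_1\le1/k_j$, and
\[
|\nu(E)-\wt\nu(E)|=\int_Iw_j,\qquad I=\{t\in[t_{j-1},t_{j+1}]:\ y_1<\rho_j(t)\le y_2\}.
\]
Assume that $I$ is nonempty. By Lemma~\ref{lem:basic}(c), it is an interval of length at most $3/m\le\omega_j/2$. Let $I_-$ and $I_+$ be the intervals of length $\omega_j/2$ immediately to its left and right. Then
\[
\int_{I_-}w_j\le\varphi_j(y_1)\le\nu(E),\qquad\int_{I_+}w_j\le\int_0^1w_j-\varphi_j(y_2)\le1-\nu(E).
\]
The last step uses $\sum_i\int w_i\le1$. Each $t\in I$ is within $\omega_j$ of every $t'\in I_-\cup I_+$. Averaging Lemma~\ref{lem:basic}(d) over $t'\in I_-$, and separately over $t'\in I_+$, gives
\[
w_j(t)\le\frac6{\omega_j}\min\{\nu(E),1-\nu(E)\}+\beta\qquad(t\in I).
\]
Multiplying by $3/m$,
\[
|\nu(E)-\wt\nu(E)|\le\frac{144\,\ell}{k_j}\Big(\min\{\nu(E),1-\nu(E)\}+\beta\Big).
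\]
Apply Lemma~\ref{lem:pert} with $\lambda=288\ell/k_j$, and then exchange the two data sets.
\end{proof}

\subsection{Pessimism}

Write $\clip_{[y_1,y_2]}(y)=\min\{y_2,\max\{y_1,y\}\}$.

\begin{lemma}\label{lem:clip}
Let $X,Y:[0,1]\to\mathbb R$ be nonincreasing, and let $\eta\ge0$. Suppose that $\int_I(X-Y)\le\eta$ for every interval $I\subseteq[0,1]$. Then
\[
\int_0^1\big(\varphi_j(X(v))-\varphi_j(Y(v))\big)\,dv\le3\eta/b_j .
\]
\end{lemma}

\begin{proof}
First consider $\clip=\clip_{[y_1,y_2]}$ in place of $\varphi_j$. The set $I=\{v:X(v)>y_1,\ Y(v)<y_2\}$ is an interval. Outside $I$ we have $\clip(X)\le\clip(Y)$. On $I$ we have $\clip(X)\le X$ and $\clip(Y)\ge Y$. So $\int_0^1(\clip(X)-\clip(Y))\le\eta$.

Next, $\varphi_j(y)=\int_{-\infty}^y\psi$, where $\psi=(w_j/\rho_j')\circ\rho_j^{-1}$ on $\rho_j([t_{j-1},t_{j+1}])$ and $\psi=0$ elsewhere. By Lemma~\ref{lem:basic}(b) and (c),
\[
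\psi(y)=\int_0^1\!\!\int_0^{3/b_j}\mathbf 1\{y\in I_{x,x'}\}\,dx'\,dx,\qquad I_{x,x'}=\rho_j\big(\{w_j>x\}\cap\{1/\rho_j'>x'\}\big),
\]
and each $I_{x,x'}$ is an interval. So, up to an additive constant, $\varphi_j$ is a nonnegative mixture of clipping functions with total mass at most $3/b_j$.
\end{proof}

\begin{lemma}\label{lem:pess}
For $c_2$ large enough, \eqref{eq:P} holds with probability at least $1-\delta/8$.
\end{lemma}

\begin{proof}
Fix $h$, a pair $z$ with $N\ge1$ and $\beta_z<1$, and a fold $j$. At the other pairs $\cL_z=0$, and there is nothing to prove. Let $f=r+\wh V_{h+1}$, and define the nonincreasing functions
\[
X_j(v)=\wh\rho_j(f>v)-\epsilon_j,\qquad Y_j(v)=\rho_j\big(P_z(f>v)\big).
\]

\textbf{Step 1: one interval.} Fix $v_1<v_2$ in $\{0,\frac1m,\dots,1\}$. Condition on all samples outside fold $j$ of $z$. The $k_j$ blocks of this fold remain i.i.d. For a block $\mathbf x$ define
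\[
F(\mathbf x)=\int_{v_1}^{v_2}\mathbf 1\{\mathbf x\text{ votes for }\{f>v\}\}\,dv\in[0,v_2-v_1].
\]
For $j\le0$ this equals $\clip_{[v_1,v_2]}(\max_{x\in\mathbf x}f(x))-v_1$, and for $j>0$ the maximum becomes a minimum. By Lemma~\ref{lem:stab}, the data-dependent function $F$ is $\gamma_j$-uniformly stable. Its average over the fold is $\int_{v_1}^{v_2}\wh\rho_j(f>v)\,dv$. Its mean on a fresh block is $\int_{v_1}^{v_2}Y_j$.

Apply Lemma~\ref{lem:FV} with $\delta'=e^{-2\iota}$, and note that $\log k_j\le\ell\le\iota$. The sampling term $c_0(v_2-v_1)\sqrt{2\iota/k_j}$ is at most $(v_2-v_1)\epsilon_j$. So with probability at least $1-e^{-2\iota}$,
\[
\int_{v_1}^{v_2}(X_j-Y_j)\le3c_0\gamma_j\ell\iota .
\]

\textbf{Step 2: all intervals.} There are at most $HSA\bar N^2$ choices of $(h,z,j,v_1,v_2)$. So all these bounds hold together with probability at least $1-\delta/8$. Any interval in $[0,1]$ consists of a possibly empty grid interval and a set of length at most $2/m$. Since $X_j-Y_j\le1$, Lemma~\ref{lem:clip} applies with $\eta=3c_0\gamma_j\ell\iota+2/m$.

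\textbf{Step 3: summing the folds.} We have $\gamma_j/b_j=576\ell/m$ for every $j$. By Lemma~\ref{lem:basic}(a) and (b),
\[
\cI_z(f)=\sum_j\int_0^1\varphi_j(X_j)\le\int_0^1P_z(f>v)\,dv+(2J+1)\frac{C\ell^2\iota}{m}\le P_zf+\frac{C\ell^4\iota}{N}.
\]
The constant $C$ does not depend on $c_2$, so we may take $c_2\ge C$. Then $\cL_z(f)\le[\cI_z(f)-\beta_z]_+\le P_zf$.
\end{proof}

\subsection{Accuracy on a fixed function}

\begin{lemma}\label{lem:acc}
Fix a pair $z$ with $N\ge1$, and a deterministic function $g$ with values in $[0,1]$ and variance $\sigma^2$ under $P_z$. With probability at least $1-e^{-\iota_0}$,
\[
\cL_z(g)\ge P_zg-C\ell\sigma\sqrt{\iota/N}-C\ell^4\iota/N .
\]
\end{lemma}

\begin{proof}
Let $p(v)=P_z(g>v)$. Apply Lemma~\ref{lem:std}(c) to the block maxima or minima of $g$ in each fold. Except with probability $2(2J+1)e^{-8\iota}\le e^{-\iota_0}$, we have $\wh\rho_j(g>v)\ge\rho_j(p(v))-\epsilon_j$ for all $j$ and $v$.

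\textbf{Step 1: one level.} Fix $v$ and write $p=p(v)$. By Lemma~\ref{lem:basic}(b) and (c),
\[
\nu_z(g>v)\ge p-\frac1m-\sum_je_j,\qquad e_j:=\varphi_j(\rho_j(p))-\varphi_j(\rho_j(p)-2\epsilon_j)\le\frac{\min\{1,6\epsilon_j\}}{b_j}.
\]
Folds with $2\epsilon_j>1/12$ have $1/b_j\le C\iota/m$. By a geometric sum, they contribute at most $C\iota/m$ in total.

For the other folds we use $\rho_j(t_{j+2})-\rho_j(t_{j+1})\ge1/12$. To check this, write $b=b_j$.
\begin{itemize}
\item For $j\le-2$, the difference is $(1-1/b)^b-(1-2/b)^b\ge1/4-e^{-2}$.
\item For $j=-1$, it is $3/16$.
\item For $j\ge0$, the interval is $[1-\frac1{4b},1-\frac1{8b}]$ and $\rho_j'\ge3b/4$ on it. So the difference is at least $3/32$.
\end{itemize}
It follows that $e_j=0$ unless $t_{j-1}<p<t_{j+2}$. At most three indices $j$ satisfy this condition, and each of them has $\min\{p,1-p\}\ge1/8b_j$. Since $\epsilon_j/b_j=2c_0\sqrt{\iota/mb_j}$,
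\begin{equation}\label{eq:level}
\nu_z(g>v)\ge p-C\sqrt{\frac{\iota\min\{p,1-p\}}{m}}-\frac{C\iota}{m}.
\end{equation}

\textbf{Step 2: integration.} Let $\Theta(y)=P_z(|g-P_zg|\ge y)$. Then $\min\{p(v),1-p(v)\}\le\Theta(|v-P_zg|)$ and $\int_0^12y\,\Theta(y)\,dy=\sigma^2$. By Cauchy--Schwarz,
\[
\int_0^1\sqrt{\min\{p,1-p\}}\,dv\le2\int_0^1\sqrt{\Theta}\le\frac2{\sqrt m}+2\sigma\Big(\int_{1/\sqrt m}^1\frac{dy}{2y}\Big)^{1/2}\le\frac2{\sqrt m}+\sigma\sqrt\ell .
\]
Integrating \eqref{eq:level} gives $\cI_z(g)\ge P_zg-C\sigma\sqrt{\ell\iota/m}-C\iota/m$. To finish, use $m\ge N/10\ell$ and $\cL_z\ge\cI_z-2\beta_z$.
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
In \eqref{eq:W} take $\cG_h=\cG$, $\alpha_h(z)=C\ell^2\iota/N(z)$ and $\eta_h(z)=C\ell^4\iota/N(z)$. The functions $g_h$ are deterministic. By Lemma~\ref{lem:acc} and a union bound, $\cL_z(g_h)\ge U_h(z)$ for all $h,z$ with probability at least $1-\delta/8$. Lemma~\ref{lem:pess} gives \eqref{eq:P} with probability at least $1-\delta/8$. On both events, Lemma~\ref{lem:sand} gives $v^{\wh\pi}\ge\E W_1(s_1)$. Lemma~\ref{lem:self} then gives the bound.
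\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the auxiliary episodes. When Lemma~\ref{lem:count}(b) holds, $N(z)\ge nD^\mu(z)/48$ on the set \eqref{eq:G}. Apply Theorem~\ref{thm:fixed} with this set to the ideal algorithm of Appendix~\ref{app:sub}. By Lemma~\ref{lem:count}(a), that algorithm coincides with Algorithm~1. The total failure probability is at most $\delta/2$.

For the last claim, let $D^\mu(z)>0$, and let $k$ be the number of steps $h$ with $d_h^\mu(z)>0$. Then $T_z\le k$ almost surely, so $\kappa(z)\le k$. Also $D^\mu(z)\ge k\bar d_m$. Thus $n\ge c_1\iota_0/\bar d_m$ implies $z\in\cG$, and $\pi$ never leaves $\cG$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:af}]
On the same event we have $v^{\wh\pi}\ge\E W_1(s_1)$. The recursion \eqref{eq:W} uses only the outcome laws of pairs in $\cG$, so it defines the same $W$ in $M^\dagger$. Assumption~\ref{as:B} holds in $M^\dagger$, and the off-support reward there is zero. Apply Lemma~\ref{lem:self} in $M^\dagger$, and add the identity $v^\pi-v^{\dagger\pi}=\Off^\pi(\cG)$.
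\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\textbf{Construction.} Put $p=\sigma^2/H^2\le1/4H$, $N=nHq\ge H$, and $\Delta=\frac18(\sqrt{p/N}+1/N)\le1/4H$. There are two states, $s_+$ and $s_-$, and the initial state is uniform. The state $s_-$ is absorbing and pays $0$. At $s_+$, actions $1$ and $2$ pay $1$, while action $3$ pays $0$ and stays at $s_+$. In the MDP $M_i$, for $i\in\{1,2\}$, action $i$ moves to $s_-$ with probability $p$, and action $3-i$ does so with probability $p+\Delta$. The behavior policy always plays the three actions with probabilities $(q,q,1-2q)$.

Under any policy, $\PP(s_h=s_+)\ge\frac12(1-\frac1{2H})^H\ge\frac14$ and $\PP(s_h=s_-)\ge\frac12$. Hence $D^\mu\ge Hq/4$.

\textbf{Suboptimality.} In $M_i$, the policy that always plays $i$ has $\frac34(H-h)\le V_{h+1}(s_+)\le H$. At step $h$ and state $s_+$, deviating to action $3-i$ loses $\Delta V_{h+1}(s_+)$. Deviating to action $3$ loses $1-pV_{h+1}(s_+)\ge\Delta V_{h+1}(s_+)$. So this policy is optimal, and its variances are at most $pH^2=\sigma^2$. By the performance difference identity, the suboptimality of a Markov policy $\pi$ in $M_i$ is
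\[
\mathcal R_i(\pi)\ge\frac{3\Delta}{16}\sum_{h=1}^H(H-h)\big(1-\pi_h(i|s_+)\big).
\]
Therefore $\mathcal R_1(\pi)+\mathcal R_2(\pi)\ge\frac3{64}H^2\Delta$ for every $\pi$.

\textbf{Testing.} Let $M_0$ be the MDP in which actions $1$ and $2$ both move to $s_-$ with probability $p+\Delta$. Let $\PP_i$ be the law of the data in $M_i$. In $M_i$, the pair $(s_+,3-i)$ is played at most $N/2$ times in expectation. Also $N\Delta^2\le p/32+1/32N\le(p+\Delta)/4$, and $p+\Delta\le1/4$. The chain rule gives
\[
\mathrm{KL}(\PP_i\,\|\,\PP_0)\le\frac N2\cdot\frac{\Delta^2}{(p+\Delta)(1-p-\Delta)}\le\frac16 .
\]
By Pinsker's inequality, $\mathrm{TV}(\PP_1,\PP_2)\le2\sqrt{1/12}<0.6$. Hence
\[
\E_1\mathcal R_1(\wh\pi)+\E_2\mathcal R_2(\wh\pi)\ge0.4\cdot\tfrac3{64}H^2\Delta .
\]
Finally, $8H^2\Delta=\sigma\sqrt{H/nq}+H/nq$. \qed

\section{Assisting lemmas}\label{app:tools}

\begin{lemma}[{Feldman and Vondr\'ak \cite[Theorem~1.1]{FV}, rescaled}]\label{lem:FV}
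There is an absolute constant $c_0\ge1$ with the following property. Let $\mathbf Y=(Y_1,\dots,Y_k)$ be i.i.d., and let $Y$ be an independent copy of $Y_1$. Let $F(\mathbf y;y)\in[0,R]$ be $\gamma$-uniformly stable: for every $y$, replacing one coordinate of $\mathbf y$ changes it by at most $\gamma$. Then for $0<\delta'\le1/e$, with probability at least $1-\delta'$,
\[
\Big|\frac1k\sum_{i=1}^kF(\mathbf Y;Y_i)-\E\big[F(\mathbf Y;Y)\mid\mathbf Y\big]\Big|\le c_0\Big(\gamma\log k\,\log\frac k{\delta'}+R\sqrt{\frac{\log(1/\delta')}{k}}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:std}
\begin{enumerate}
\item[(a)] (Chernoff.) A sum of independent variables in $[0,\theta]$ whose mean is at least $u$ is smaller than $u/2$ with probability at most $e^{-u/8\theta}$.
\item[(b)] (Bernstein; Maurer and Pontil \cite[Theorem~10]{MP}.) Take $N\ge2$ i.i.d.\ variables in $[0,1]$ with variance $\sigma^2$. Let $\bar X$ be their average, let $V_N$ be their unbiased sample variance, and let $x>0$. Each of the following holds with probability at least $1-2e^{-x}$:
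\[
|\bar X-\E\bar X|\le\sigma\sqrt{\frac{2x}{N}}+\frac{2x}{3N},\qquad\big|\sqrt{V_N}-\sigma\big|\le\sqrt{\frac{2x}{N-1}} .
\]
\item[(c)] (Dvoretzky--Kiefer--Wolfowitz, with the constant of Massart \cite{Mas}.) The empirical distribution function of $k$ i.i.d.\ real variables is uniformly within $\epsilon$ of the true one with probability at least $1-2e^{-2k\epsilon^2}$.
\end{enumerate}
\end{lemma}

\end{document}
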